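# How small can the level of the high dimensional sign-flip test be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xu (2019) proved that the sign-flip test for a high dimensional mean keeps a fixed level asymptotically without symmetry, and suggested it for multiple comparisons. We determine how small the level $\alpha$ can be in their fourth moment model. Let $\gamma>0$ bound the skewness of the innovations, and put $\Lambda=\gamma\{2\log(1/\alpha)\}^{3/2}/(3\sqrt n)$ and $D=\operatorname{tr}^2(\Sigma^2)/\operatorname{tr}(\Sigma^4)$. Assume $\operatorname{tr}(\Sigma^2)/\lambda_1^2(\Sigma)\ge n^{1/3+\delta}$, $\log p\le n^{1/3}$ and $\log 2\le\log(1/\alpha)\le n^{1/3+c}$ for a small $c>0$. Then the worst ratio of size to level is $1+o(1)$ plus a term of exact order $e^{\Lambda}/\{(1+\Lambda)^2nD\}$. In this regime the ratio tends to one uniformly over the model if and only if $\Lambda-\log(nD)-2\log\log(nD)\to-\infty$. The lower bound comes from a single outlier, which makes the statistic essentially one dimensional. When $p$ is polynomial in $n$, a cruder example shows that for every covariance matrix the test can fail with $\log(1/\alpha)$ of order $n^{1/3}(\log n)^{2/3}$.

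*Keywords:* High dimension, Lower bound, Moderate deviation, Multiple testing, Randomization test

## 1. Introduction

Let $X_1,\dots,X_n$ be independent and identically distributed (iid) vectors in $\mathbb R^p$ with mean $\mu$ and covariance matrix $\Sigma\neq0$. To test $H_0:\mu=0$, Wang and Xu (2019) calibrated the statistic of Chen and Qin (2010),

$$T(X_1,\dots,X_n)=\sum_{j<i}X_i^TX_j,$$

by changing the signs of the observations at random. They proved that the size tends to any fixed level $\alpha$, even for asymmetric data. Wang and Xu (2022) gave a two sample version for arbitrary covariance matrices, again at a fixed level.

Citing Fan et al. (2007), Wang and Xu (2019) suggested that the test should be especially useful within multiple comparison procedures. There $\alpha$ is tiny, and one needs the *ratio* of size to level to approach one. This paper asks how far their validity theorem can be extended in that direction.

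In one dimension, a self-normalized sum with three moments has normal tails when $\log(1/\alpha)=o(n^{1/3})$ (Shao, 1999; Jing et al., 2003). Beyond that range, skewness contributes an exponential factor (Wang, 2011). The same range appears in fixed dimension for Hotelling's statistic (Liu and Shao, 2013), and for quadratic forms under exponential moments (Fang et al., 2021). Ge et al. (2025) obtained logarithmic tail asymptotics for self-normalized degenerate U-statistics. None of these results covers the randomization $p$-value in growing dimension.

One might expect high dimension to enlarge the range by a power of $n$, because skewness is averaged over many directions. For $p$ polynomial in $n$, we show that the gain is at most logarithmic. One very large observation selects a direction, and the skewness of the other observations in that direction then acts in full. The outlier is only polynomially rare, while the inflation it causes is exponential in $\Lambda$.

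When $\Sigma$ has sufficiently many effective directions, we prove that this example is the worst one up to a constant factor. This gives a necessary and sufficient condition on $\alpha$. To our knowledge, both the obstruction and the validity of the test up to it are new.

Section 2 recalls the test and gives the example. Section 3 states the sharp results, and Section 4 discusses their scope. The proofs are in the Appendices.

## 2. Test Procedure and a Counterexample

Let $\epsilon_1,\dots,\epsilon_n$ be iid Rademacher variables, independent of the data. Write $\Pr_\epsilon$ and $\mathrm E_\epsilon$ for probability and expectation given the data. The test rejects when

$$\hat p=\Pr{}_\epsilon\{T(\epsilon_1X_1,\dots,\epsilon_nX_n)\ge T(X_1,\dots,X_n)\}\le\alpha .$$

Fix $\gamma>0$ and $K>1+\gamma^2$. Let $\mathcal P(\Sigma)$ be the set of laws of $X=\Gamma Z$, where $\Gamma\Gamma^T=\Sigma$ and $Z=(z_1,\dots,z_d)^T$ satisfies

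$$\mathrm Ez_j=0,\qquad \mathrm Ez_j^2=1,\qquad |\mathrm Ez_j^3|\le\gamma,\qquad \mathrm Ez_j^4=K, \tag{1}$$

$$\mathrm E\prod_jz_j^{k_j}=\prod_j\mathrm Ez_j^{k_j}\quad\text{for integers }0\le k_j\le4\text{ with }\sum_jk_j\le8. \tag{2}$$

This is the null model of Wang and Xu (2019), with the skewness bound made explicit and the factorization required only for exponents up to 4. The examples in Theorems 1 and 2 have independent, finitely supported innovations, so all their moments factorize. For $P\in\mathcal P(\Sigma)$, define

$$\mathcal R(P,\alpha)=\frac{\Pr_P(\hat p\le\alpha)}{\alpha},\qquad x_\alpha=\{2\log_+(1/\alpha)\}^{1/2},\qquad \Lambda=\frac{\gamma x_\alpha^3}{3\sqrt n}.$$

Our examples use a four-point law. Let $y$ be the two-point variable with mean 0, variance 1 and third moment $\gamma$. Then $y^2=1+\gamma y$ and $\mathrm Ey^4=1+\gamma^2$. Let $\zeta$ equal $y$ with probability $1-\pi_t$, and equal each of $\pm t$ with probability $\pi_t/2$. For large $t$, continuity gives a value

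$$\pi_t=\{K-1-\gamma^2+o(1)\}\,t^{-4}$$

at which $\zeta$ has kurtosis $K$. Let $F_t$ be the law of $\zeta/\sqrt{\operatorname{Var}\zeta}$. It satisfies (1), and its third moment is $\gamma\{1-O(t^{-2})\}$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with orthogonal matrix of eigenvectors $O$. Put $\Gamma_0=O\operatorname{diag}(\lambda_j^{1/2})$.

**Theorem 1.** *Suppose $\alpha\to0$ and $\log(1/\alpha)=o(\sqrt n)$. For any $p$ and $\Sigma$, let $P$ be the law of $\Gamma_0Z$, where the $z_j$ are iid with law $F_t$ and $t=n^3p$. Then, for large $n$,*

$$\mathcal R(P,\alpha)\ge\frac{e^\Lambda}{Cn^{12}p^4},$$

*where $C$ depends only on $\gamma$ and $K$.*

If $p$ is polynomial in $n$, the ratio therefore diverges when $\log(1/\alpha)$ is a sufficiently large multiple of $n^{1/3}(\log n)^{2/3}$. This holds for every $\Sigma$, spiked or not.

## 3. Asymptotic Properties

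To locate the point of failure, we assume that for a fixed $\delta\in(0,1]$,

$$\frac{\operatorname{tr}(\Sigma^2)}{\lambda_1^2}\ge n^{1/3+\delta},\qquad \log p\le n^{1/3}. \tag{3}$$

The first inequality is a quantitative form of condition (8) of Wang and Xu (2019). It holds with $\delta=1/2$ for large $n$ if $p\ge n$ and $\Sigma$ has bounded condition number. We consider levels with

$$\log2\le\log(1/\alpha)\le n^{1/3+c},\qquad c=\delta/4000. \tag{4}$$

Recall that $D=\operatorname{tr}^2(\Sigma^2)/\operatorname{tr}(\Sigma^4)$. We have $D\le p$, with equality for $\Sigma=I_p$.

**Theorem 2.** *There are constants $C_1,C_2>0$, depending only on $\delta,\gamma,K$, such that as $n\to\infty$, uniformly under (3) and (4),*

(i) $\displaystyle\inf_{P\in\mathcal P(\Sigma)}\mathcal R(P,\alpha)\ge1-o(1)$;

(ii) $\displaystyle 1-o(1)+\frac{C_1e^\Lambda}{(1+\Lambda)^2nD}\le\sup_{P\in\mathcal P(\Sigma)}\mathcal R(P,\alpha)\le1+o(1)+\frac{C_2e^\Lambda}{(1+\Lambda)^2nD}.$

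The function $e^\Lambda/(1+\Lambda)^2$ increases for $\Lambda\ge1$. At $\Lambda=\log(nD)+2\log\log(nD)+s$, with $s$ fixed, it equals $\{1+o(1)\}e^snD$. This gives the following criterion.

**Corollary 1.** *Under (3) and (4), $\sup_{P\in\mathcal P(\Sigma)}|\mathcal R(P,\alpha)-1|\to0$ if and only if*

$$\Lambda-\log(nD)-2\log\log(nD)\to-\infty.$$

*The supremum tends to infinity if and only if this difference tends to $+\infty$.*

**Remark 1.** If $\log p=n^{o(1)}$, the transition lies inside the range (4), at

$$\log(1/\alpha)\sim\tfrac12(3/\gamma)^{2/3}\,n^{1/3}\{\log(nD)\}^{2/3}.$$

Suppose $N$ independent true hypotheses with covariance $\Sigma$ are tested at the Bonferroni level $\alpha=a/N$. In the first case of Corollary 1, the familywise error rate tends to $1-e^{-a}$. In the second case it tends to 1 for the least favorable law.

The failure does not require a law that changes with $n$. Skewness alone, however, does not produce it at this scale.

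**Theorem 3.** *Assume (3) and (4).*

(i) *Let $P$ be the law of $\Gamma_0Z$, where the $z_j$ are iid with a fixed law satisfying (1) and $\mathrm Ez_j^3=\gamma$. Suppose $\liminf_{t\to\infty}t^\nu\Pr(z_j\le-t)>0$ for some $\nu>4$. Then there is $C_3>0$ such that, for $\Lambda\ge1$ and large $n$,*

$$\mathcal R(P,\alpha)\ge C_3\,e^\Lambda\Lambda^{-\nu/2}(nD)^{1-\nu/2}.$$

(ii) *Let $P\in\mathcal P(\Sigma)$ have independent innovations whose moments of each order are bounded uniformly in $j$ and $n$. If $\Lambda=O(\log n)$, then $\mathcal R(P,\alpha)\to1$.*

The main step is Proposition 1 in Appendix B. It gives the rejection probability, up to a factor $1+o(1)$, when an arbitrary fixed vector is added to a sample without outliers. Its proof uses Lindeberg's method, which Wang and Xu (2022) applied at fixed levels, and a leave-one-out expansion of the critical value in the style of the cavity method. Tails are controlled through Stein identities, as in Chen et al. (2013). The recursive removal of large observations is adapted from Jing et al. (2003) and Liu and Shao (2013).

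## 4. Concluding Remark

Under (3) and (4), Corollary 1 identifies exactly the levels at which the test of Wang and Xu (2019) remains uniformly valid. For spiked covariance matrices we have only the negative result of Theorem 1, and failure may occur earlier there. All our statements are asymptotic and concern the full randomization $p$-value. We have not optimized $c$.

## Appendices

Since $\hat p$ is scale invariant, we assume $\operatorname{tr}(\Sigma^2)=1$. Throughout, $n$ is large, and $C$ denotes positive constants depending only on $\delta,\gamma,K$. The standard normal distribution function is $\Phi$.

## Appendix A. Proof of Theorem 1

Use the unnormalized innovations $\zeta_{ij}$. With probability at least $t^{-4}/C$, we have $\zeta_{11}=-t$ and every other entry comes from the component $y$. Condition on this event and write $y_i=\zeta_{i1}$ for $i\ge2$. Since $T$ is even, we may fix $\epsilon_1=1$. Uniformly in the other signs,

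$$\frac{T(\epsilon_1X_1,\dots,\epsilon_nX_n)}{\lambda_1t}=-\sum_{i\ge2}\epsilon_iy_i+O(1/n).$$

Put $V^2=\sum_{i\ge2}y_i^2\ge n/C$. Define $x'$ by $5\{1-\Phi(x')\}=\alpha$, and put $x''=x'+1/x'$. Pinelis (1994) proved that $\Pr_\epsilon(\sum\epsilon_iy_i\ge sV)\le5\{1-\Phi(s)\}$ for $s>0$. Hence $-\sum y_i\ge x''V$ implies $\hat p\le\alpha$.

Let $N=n-1$ and $S=-N^{-1/2}\sum y_i$. As $V^2/N=1-\gamma S/\sqrt N$, the last event is $\{S\ge s_0\}$, where

$$s_0=x''-\frac{\gamma x''^2}{2\sqrt N}+O(x''^3/n).$$

Since $s_0=o(n^{1/4})$, Cramér's theorem (Petrov, 1975, Chapter VIII) gives

$$\Pr(S\ge s_0)\sim\{1-\Phi(s_0)\}e^{-\gamma s_0^3/(6\sqrt N)}\sim\{1-\Phi(x'')\}e^{\gamma x''^3/(3\sqrt N)}.$$

This is at least $\alpha e^\Lambda/C$, because $x''=x_\alpha+O(x_\alpha^{-1}\log x_\alpha)$. $\square$

## Appendix B. Proof of Theorem 2

Put

$$u=n^{1/3+c},\quad A=n^{1/6+c},\quad B=n^{1/6+5c},\quad \eta=n^{-8c},\quad U=\eta^2/A^2,\quad b=U/A.$$

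Then $B\eta=A^2/B=n^{1/6-3c}$, $\lambda_1\le AU\le\eta/B$ and $D\ge n^{1/3+\delta}$.

The symbol $\omega$ denotes any quantity of absolute value at most $C\exp(-A^2/C)$. Such quantities keep this form after taking a square root or multiplying by $e^{Cu}$, and in particular by a power of $n$. A statement holds *typically* if it fails with probability $\omega$.

Let $Y=X/\sqrt n$. For $a\in\mathbb R^p$, put $|a|_2=\|\Gamma^Ta\|_2=(a^T\Sigma a)^{1/2}$ and $|a|_4=\|\Gamma^Ta\|_4\le|a|_2$. Define

$$\kappa(a,a',a'')=\mathrm E(a^TX)(a'^TX)(a''^TX).$$

Call $Y$ *heavy* if $|Y|_2>U$. A *light vector* has the law of $Y$ conditioned on not being heavy. To *symmetrize* a vector is to multiply it by an independent random sign.

**Lemma 1.**

(i) *$\mathrm E(a^TY)^4\le C|a|_2^4/n^2$, $\ \mathrm E|Y|_2^4\le C/n^2$, and $|\kappa(a,a',a'')|\le\gamma|a|_4|a'|_2|a''|_2$.*

(ii) *$\mathrm E(|Y|_2^4;\,Y\text{ heavy})\le C/(n^2D)$ and $\Pr(Y\text{ heavy})=o(1/n)$.*

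(iii) *Independent light vectors satisfy $\Pr(|Y_1^TY_2|>b)\le Cn^{-7/3}$.*

(iv) *Let $Y_1$ be light and let $\mathcal E$ be an event with $\Pr(\mathcal E^c)\le\pi$, where $1/n\le\pi\le1$. For $k=1,2,3$,*

$$\mathrm E\Big(\mathbf 1_{\mathcal E}\prod_{l\le k}a_l^TY_1\Big)=\mathrm E\prod_{l\le k}a_l^TY+O(n^{-k/2}\pi^{1-k/4})\prod_{l\le k}|a_l|_2 .$$

*For $k=1,2$ this also holds after symmetrizing $Y_1$.*

*Proof.* By (1) and (2), $\operatorname{Var}(Z^TMZ)\le C\operatorname{tr}(M^2)$ for symmetric $M$. This gives the first bound in (i). It also gives $\operatorname{Var}|X|_2^2\le C/D$, while $\mathrm E|X|_2^2=1$, which proves the second. The third follows from

$$\kappa(a,a',a'')=\sum_j\mathrm Ez_j^3\,(\Gamma^Ta)_j(\Gamma^Ta')_j(\Gamma^Ta'')_j.$$

For heavy $Y$ we have $|X|_2^4\le4(|X|_2^2-1)^2$. This proves the first part of (ii). Consequently $\Pr(Y\text{ heavy})\le C/(n^2DU^4)\le Cn^{-1-\delta+72c}$.

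For (iii), put $w=\Gamma^Ta$ and write

$$(a^TX)^2=|a|_2^2+\sum_jw_j^2(z_j^2-1)+2\sum_{l<j}w_jw_lz_jz_l.$$

The middle sum has variance at most $C|a|_4^4$. By (2), the fourth moment of the last sum is the same as for independent $z_j$. Two applications of Burkholder's inequality bound it by $C|a|_2^8$. Thus

$$\Pr(|a^TX|>s)\le C|a|_2^8s^{-8}+C|a|_4^4s^{-4}.$$

The columns $\Gamma_j$ of $\Gamma$ satisfy $\sum_j|\Gamma_j|_2^4\le\operatorname{tr}(\Sigma^4)=1/D$. Hence $\mathrm E|Y_2|_4^4\le C/(n^2D)$. Also $\mathrm E|Y_2|_2^8\le CU^4/n^2$. Taking $a=Y_2$ and $s=b\sqrt n$ bounds the probability in (iii) by $Cn^{-10/3+80c}+Cn^{-7/3-\delta+76c}$.

Part (iv) follows from Hölder's inequality on the discarded event, whose unconditional probability is at most $2\pi$. $\square$

For $v\in\mathbb R^p$, put

$$\sigma^2=|v|_2^2+\tfrac12,\qquad \kappa_v=\frac{\kappa(v,v,v)}{\sigma^3},\qquad G(v,\alpha)=-\frac{\kappa_vx_\alpha^3}{3\sqrt n}.$$

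Given $Y_1,\dots,Y_m$, define

$$Q(\epsilon)=\frac1\sigma\Big(\sum_i\epsilon_iv^TY_i+\sum_{j<i}\epsilon_i\epsilon_jY_i^TY_j\Big),\qquad \hat p_v=\Pr{}_\epsilon\{Q(\epsilon)\ge Q(\mathbf 1)\}.$$

Restricting to $\epsilon_j=1$ for $j$ in a set $J$ shows that

$$\hat p_v(Y_1,\dots,Y_m)\ge2^{-|J|}\,\hat p_{v+\sum_{j\in J}Y_j}(Y_i:i\notin J). \tag{B.1}$$

**Proposition 1.** *Let $Y_1,\dots,Y_m$ be independent light vectors. Uniformly in $n-\sqrt n\le m\le n$, $v\in\mathbb R^p$ and $e^{-u}\le\alpha\le1/2$,*

$$\Pr(\hat p_v\le\alpha)=\{1+o(1)\}\,\alpha\,e^{G(v,\alpha)}.$$

We prepare the proof with three lemmas. In Lemmas 2 and 4 the $Y_i$ are independent light vectors, some of which may be symmetrized, and $n-3\sqrt n\le m\le n$. Let $g_i=v^TY_i/\sigma$. Let $H$ have zero diagonal and off-diagonal entries $Y_i^TY_j/\sigma$. Put $r=H\epsilon$, $R=\sum\epsilon_iY_i$ and

$$\mathcal N=\{|g_i|\le n^{-1/5}\text{ and }|Y_i^TY_j|\le b\text{ for all }i\ne j\}.$$

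By Lemma 1, the probabilities of the individual violations sum to at most $Cn^{-1/5}$. On $\mathcal N$ we have $|Q|\le n^{3/2}$.

**Lemma 2.** *There is an event $\mathcal G\subset\mathcal N$ with $\Pr(\mathcal N\setminus\mathcal G)=\omega$ on which $\sum|Y_i|_2^4\le C/n$ and $\mathrm E_\epsilon Q^2\le2$, and on which the following hold with $\Pr_\epsilon$-probability $1-\omega$:*

$$\max_i(|g_i|+|r_i|)\le C\eta/B, \tag{B.2}$$

$$|R|_2^2=1+O(\eta),\qquad v^T\Sigma R=O(\eta\sigma),\qquad |R|_4\le C\eta, \tag{B.3}$$

$$\sum_i(g_i+r_i/2)(g_i+r_i)=1+O(\eta),\qquad \|g\|^2+\|r\|^2\le C. \tag{B.4}$$

*On $\mathcal G$, (B.2) and (B.3) also hold at $\epsilon=\mathbf 1$.*

*Proof.* We start with $\epsilon=\mathbf 1$. Given $Y_i$, the variables $\xi_j=Y_i^TY_j\mathbf 1\{|Y_i^TY_j|\le b\}$, $j\ne i$, are independent. By Lemma 1, $\sum\mathrm E\xi_j^2\le CU^2$ and

$$\Big|\sum\mathrm E\xi_j\Big|\le CUn^{-1/4}+CU^4/(nb^3)\le CU.$$

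By Bernstein's inequality, typically $|\sum\xi_j|\le CAU$ and $\sum\xi_j^2\le CU^2$. This proves (B.2) on $\mathcal N$. Since $n\mathrm E|Y_j|_2^2=1+O(n^{-1/2})$, the same inequality shows that typically

$$\sum_i|Y_i|_2^4\le\frac Cn,\quad \sum_j\frac{m-j}{n}|Y_j|_2^2=\frac12+O(\eta),\quad \sum_ig_i^2\mathbf 1\{|g_i|\le n^{-1/5}\}=\frac{|v|_2^2}{\sigma^2}+O(\eta). \tag{B.5}$$

For (B.3) we use the inequality of Talagrand (1996). Let $N$ be a seminorm of a sum of independent centered vectors, each of seminorm at most $2U$. Suppose every linear functional dominated by the seminorm gives the sum variance at most $s^2$. Then, with probability at least $1-Ce^{-t}$,

$$|N-\mathrm EN|\le C\{t(s^2+U\mathrm EN)\}^{1/2}+CtU.$$

Apply this to $\Gamma^T(R-\mathrm ER)$ with the seminorms $\|w\|_2$, $\|w\|_4$ and $|v^T\Gamma w|/\sigma$. In each case $s\le C\lambda_1$ and $\mathrm EN\le C$, so the deviation at $t=A^2$ is $O(\eta)$.

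In the first case $\mathrm EN^2=1+O(n^{-1/2})$, and integrating the tail bound gives $\mathrm EN=1+O(\eta)$. In the second, $\mathrm EN^4\le C\sum|\Gamma_j|_2^4\le C/D$. In the third, $\mathrm EN\le C\lambda_1$. Finally, $|\mathrm ER|_2\le C\lambda_1n^{-1/4}$ by Lemma 1(iv). This proves (B.3).

These arguments apply to the fully symmetrized sample, and $\mathcal N$ is sign invariant. Markov's inequality therefore gives (B.2) and (B.3) for random signs.

For (B.4), let $L$ be the lower triangular part of $\sigma H$, with rows $\ell_i^T$. On $\mathcal N$, typically $\|\ell_i\|^2\le CU^2$ for all $i$. The matrix Freedman inequality (Tropp, 2011, Theorem 1.2) implies that adapted positive semidefinite $k\times k$ matrices $M_i$ of norm at most $M$ satisfy

$$\Pr\Big(\Big\|\sum M_i\Big\|>2s,\ \Big\|\sum\mathrm E_{i-1}M_i\Big\|\le s\Big)\le k\,e^{-3s/(8M)}.$$

First take $M_i=\Sigma^{1/2}Y_iY_i^T\Sigma^{1/2}$, whose means sum to a matrix of norm at most $C\lambda_1^2$. Since $\log p\le n^{1/3}$, the Gram matrix $(Y_j^T\Sigma Y_l)$ typically has norm at most $CA^2U^2$. Next take $M_i=\ell_i\ell_i^T\mathbf 1\{\|\ell_i\|^2\le CU^2\}$. Its conditional mean is dominated by $2/n$ times a leading block of that Gram matrix. Hence, typically on $\mathcal N$, $\|H\|\le CAU$.

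The conditional mean of $\|\ell_i\|^2$ is at most $(1+1/n)n^{-1}\sum_{j<i}|Y_j|_2^2$. The scalar Freedman inequality, with the same truncation, and (B.5) give $\|L\|_F^2\le1/2+O(\eta)$ typically on $\mathcal N$.

For the reverse bound, the nonnegative kernel $n^2(Y_i^TY_j)^2$ has mean $1+O(n^{-1/2})$ and bounded second moment. The Chernoff bound for the lower tail of a nonnegative sum extends to U-statistics by the averaging argument of Hoeffding (1963, Section 5). It gives $\|L\|_F^2\ge1/2-C\eta$ except with probability $e^{-n\eta^2/C}$.

Lastly, $\Pr_\epsilon(|\|H\epsilon\|-\|H\|_F|>s)\le2\exp\{-s^2/(C\|H\|^2)\}$ (Rudelson and Vershynin, 2013, Theorem 2.1). Together with Hoeffding's inequality, this gives $\|r\|^2=\sigma^{-2}+O(\eta)$ and $g^Tr=O(\eta)$ with $\Pr_\epsilon$-probability $1-\omega$. Now (B.4) follows from (B.5), and so does $\mathrm E_\epsilon Q^2=\|g\|^2+\|H\|_F^2/2\le2$. $\square$

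Let $\psi(y)=1/(1+e^{-y})$. We use that $\psi'=\psi(1-\psi)$, $|\psi''|\le\psi'$, and $|\psi^{(k)}|\le C\psi'$ for $k=3,4$. Both $\log\psi$ and $\log\psi'$ are 1-Lipschitz.

**Lemma 3.** *Let $|W|\le3n^2$ and $f_s(y)=\psi(B(y-s))$. Suppose that for all real $s$,*

$$\mathrm EWf_s(W)=\mathrm Ef_s'(W)+O(B\eta)\,\mathrm Ef_s(W)+\omega. \tag{B.6}$$

*Put $M_k(s)=\mathrm E\psi^{(k)}(A(W-s))$. If $M_0(s)\ge e^{-3u}$, then*

(i) *$M_k(s)=\{(s_+/A)^k+O(A/B)\}M_0(s)$ for $k=1,2,3$;*

(ii) *$\Pr(W\ge s)=\{1+o(1)\}M_0(s)$;*

(iii) *$s=x_\beta+O(B\eta)$, provided that $\mathrm EW=0$, $\mathrm EW^2\le2$ and $\beta=M_0(s)\le3/4$.*

*Proof.* Let $\xi$ be an independent logistic variable. Then $\Psi(s)=\mathrm Ef_s(W)$ is the survival function of $W+\xi/B$, and $\rho(s)=\mathrm Ef_s'(W)$ is its density. Put

$$I(s)=\int_s^\infty\Psi=B^{-1}\mathrm E\log(1+e^{B(W-s)}).$$

The quantity $\log(1+e^y)-y\psi(y)$ is the binary entropy of $\psi(y)$. It therefore lies between 0 and $(1+A^2)\psi(y)+\omega$. So (B.6) gives

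$$\rho(s)=s\Psi(s)+I(s)+O(B\eta)\Psi(s)+\omega.$$

Take $s_1=CB\eta$ with $C$ large. For $s\ge s_1$ we get $\Psi\le\rho+\omega$. Integrating up to $4n^2$, beyond which $I=\omega$, yields $I\le\Psi+\omega$. For $s<s_1$ it follows that $I(s)\le(s_1-s+1)\Psi(s)+\omega$. As $\rho$ and $I$ are nonnegative,

$$(\log\Psi)'(s)=-s_++O(B\eta)\qquad(s\le s^*), \tag{B.7}$$

where $\Psi(s^*)=e^{-4u}$. Integration shows that $s^*\le C\sqrt u=o(A)$.

Replacing $W$ by $W+\xi/B$ changes $M_k$ by $O(A/B)M_0$. Thus, for $0\le k\le3$,

$$M_k(s)=\int\psi^{(k+1)}(z)\,\Psi(s+z/A)\,dz+O(A/B)M_0(s).$$

Let $s\le s^*-1$ and $\theta=s_+/A$. By (B.7), the ratio $\Psi(s+z/A)/\Psi(s)$ equals $\exp\{-\theta z+O(A|z|/B)\}$ for $|z|\le A$. It is at most $e^{|z|/2}$ for all $z$. Moreover,

$$\int\psi^{(k+1)}(z)e^{-\theta z}dz=\theta^k\int\psi'(z)e^{-\theta z}dz,$$

and the last integral is $1+o(1)$. This proves (i) and $M_0(s)\sim\Psi(s)$ for such $s$. Since $M_0$ decreases and $M_0(s^*-1)\le2e^{C\sqrt u-4u}$, all $s$ in the lemma are covered.

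With $z=\log n$, we have

$$\psi(y-z)-2\psi(y)/n\le\mathbf 1\{y\ge0\}\le(1+1/n)\psi(y+z).$$

Taking $y=B(W-s)$ and using (B.7) proves (ii).

In (iii), Chebyshev's inequality gives $\Psi(-5)\ge0.85$, so $s>-5$. Integrating (B.7) from $-5$ gives $x_\beta^2=s_+^2+O\{B\eta(1+s_+)\}$, which implies the claim. $\square$

Fix $e^{-2u}\le\beta\le3/4$. Put $x=x_\beta$ and $\theta=x/A=o(1)$. Define a smoothed critical value $q$ and a variable $W$ by

$$\mathrm E_\epsilon\psi(A(Q-q))=\beta,\qquad W=Q(\mathbf 1)-q+x.$$

The value $q$ is unchanged by sign changes of the data. On $\mathcal N$ we have $|W|\le3n^2$.

**Lemma 4.**

(i) *On $\mathcal G$, $q=x+O(B\eta)$ and $\Pr_\epsilon(Q\ge q)=\{1+o(1)\}\beta$. Moreover, for $k=1,2,3$,*

$$\mathrm E_\epsilon\psi^{(k)}(A(Q-q))=\{\theta^k+O(A/B)\}\beta,\qquad \mathrm E_\epsilon\psi'(A(Q-q))\ge\frac{\beta}{CA^2}.$$

(ii) *If $m\ge n-2\sqrt n$, the law of $W$ given $\mathcal N$ satisfies (B.6).*

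*Proof.* (i) Let $f(y)=\psi(B'(y-s))$ with $B'\in\{A,B\}$. We have $Q=\sum\epsilon_i(g_i+r_i/2)$, and $r_i$ does not involve $\epsilon_i$. Flipping $\epsilon_i$ gives

$$\mathrm E_\epsilon Qf(Q)=\frac12\sum_i\mathrm E_\epsilon\,\epsilon_i(g_i+r_i/2)\big\{f(Q)-f(Q-2\epsilon_i(g_i+r_i))\big\}.$$

By (B.2) and (B.4), this equals $\{1+O(\eta)\}\mathrm E_\epsilon f'(Q)+\omega$. Lemma 3, applied to $Q$, yields all the claims except the last.

For the last, let $\varphi=\psi(A(Q-q))$ and $M=\mathrm E_\epsilon\psi'(A(Q-q))$. Since $\varphi$ is an increasing $A$-Lipschitz function of $Q$,

$$\beta(1-\beta)-M=\operatorname{Var}_\epsilon\varphi\le A\operatorname{Cov}_\epsilon(Q,\varphi)\le2A^2M+\omega.$$

(ii) Let $Q_i,R_i,q_i,W_i,\mathcal G_i$ be defined from the sample without $Y_i$. Put $\mathcal G^*=\mathcal G\cap\bigcap_i\mathcal G_i$. The events $\mathcal G^*$, $\mathcal N\cap\mathcal G_i$ and $\mathcal N$ differ with probability $\omega$. All integrands below are polynomially bounded on $\mathcal N$, so these events may be interchanged at a cost $\omega$. On $\mathcal G_i$,

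$$\Pr(\mathcal N^c\mid Y_j,\,j\ne i)\le Cn^{-6/5}+\frac{C\sum_{j\neq i}|Y_j|_2^4}{n^2b^4}\le n^{-0.98}. \tag{B.8}$$

Put $S'=(v+R_i(\epsilon))/\sigma$ and $a'=Y_i^TS'=g_i+r_i$, so that $Q=Q_i+\epsilon_ia'$. Write $S$ and $a$ for their values at $\epsilon=\mathbf 1$. Put $y'=A(Q_i-q_i)$ and $h=\psi''(y')/\psi'(y')\in[-1,1]$. Let $\langle\cdot\rangle$ denote the average over signs with weights proportional to $\psi'(y')$. These weights do not depend on $Y_i$. By (i), on $\mathcal G_i$ a set of signs of probability $\omega$ also has weight $\omega$.

Let $\Delta=q-q_i$. On $\mathcal G^*$, Taylor's formula gives, for $|z|\le1$,

$$\frac{\mathrm E_\epsilon\{\psi(y'+\epsilon_iAa'-z)-\psi(y')\}}{\mathrm E_\epsilon\psi'(y')}=-z+\frac{A^2}2\langle ha'^2\rangle+O(z^2+A^4\langle a'^4\rangle)+\omega.$$

The left side decreases in $z$ and vanishes at $z=A\Delta$. By (B.2), it changes sign between $z=\pm(2A^2\langle a'^2\rangle+\omega)$, for a suitable positive $\omega$. Hence

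$$|\Delta|\le2A\langle a'^2\rangle+\omega,\qquad \Delta=\frac A2\langle ha'^2\rangle+O(A^3\langle a'^4\rangle)+\omega. \tag{B.9}$$

In particular, $W-W_i=a-\Delta=O(\eta/B)$ on $\mathcal G^*$. With (B.8) this gives, for $0\le k\le3$ and $B'\in\{A,B\}$,

$$\mathrm E\mathbf 1_{\mathcal G_i}\psi^{(k)}(B'(W_i-s))=\mathrm E\mathbf 1_{\mathcal N}\psi^{(k)}(B'(W-s))+O(\eta)\,\mathrm E\mathbf 1_{\mathcal N}\psi(B'(W-s))+\omega. \tag{B.10}$$

Now write $Q(\mathbf 1)=\sum_i\bar a_i$, where $\bar a_i=Y_i^T\{v+R_i(\mathbf 1)/2\}/\sigma$. On $\mathcal G^*$,

$$f_s(W)=f_s(W_i)+af_s'(W_i)+O\big\{Bf_s(W_i)(\eta|a|+A\langle a'^2\rangle)\big\}+\omega.$$

Let $\mathrm E_i$ denote expectation over $Y_i$ alone. On $\mathcal G_i$, Lemma 1, (B.3) and (B.8) give

$$\mathrm E_i\mathbf 1_{\mathcal N}\bar a_i=O(n^{-1.23}),\quad \mathrm E_i\mathbf 1_{\mathcal N}\bar a_ia=\frac{1+O(\eta)}n,\quad \mathrm E_i|\bar a_ia|\le\frac Cn,\quad \mathrm E_i|\bar a_i|\langle a'^2\rangle\le\frac C{n^{3/2}}.$$

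Multiply the expansion by $\bar a_i$, take expectations, sum over $i$ and use (B.10). We obtain

$$\mathrm E\mathbf 1_{\mathcal N}Q(\mathbf 1)f_s(W)=\mathrm E\mathbf 1_{\mathcal N}f_s'(W)+O(B\eta)\,\mathrm E\mathbf 1_{\mathcal N}f_s(W)+\omega.$$

Since $W-Q(\mathbf 1)=O(B\eta)$ on $\mathcal G$, this proves (ii). $\square$

*Proof of Proposition 1.* We first work on $\mathcal N$ and allow any $m\ge n-2\sqrt n$. We keep the notation of the preceding proof.

Let $w_i$ be the value of $\mathrm E\mathbf 1_{\mathcal N}\psi(A(W-x))$ when exactly $Y_1,\dots,Y_i$ are symmetrized. Sign invariance of $q$ and $\mathcal N$ gives $w_m=\beta\Pr(\mathcal N)$. With $y=A(W_i-x)$, it also gives

$$w_{i-1}-w_i=\mathrm E\,\mathbf 1_{\mathcal N}\,\frac{\psi(y+Aa-A\Delta)-\psi(y-Aa-A\Delta)}2,$$

where $Y_i$ is not symmetrized. By (B.9), on $\mathcal G^*$ the fraction equals

$$A\psi'(y)a+\frac{A^3}6\psi'''(y)a^3-\frac{A^3}2\psi''(y)\,a\langle ha'^2\rangle+O\big\{A^4\psi(y)(a^4+\langle a'^4\rangle)\big\}+\omega.$$

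Integrate over $Y_i$, using Lemma 1(iv) and (B.8). The linear term and the fourth order remainder contribute $O(n^{-1-c})\psi(y)$. By (B.3) and Lemma 1(i),

$$\kappa(S,S,S)=\kappa_v+O(\eta),\qquad \langle h\,\kappa(S,S',S')\rangle=\kappa_v\langle h\rangle+O(\eta).$$

Since $A^3\eta/\sqrt n=n^{-5c}$, it follows from (B.10) that

$$w_{i-1}-w_i=\frac{A^3\kappa_v}{n^{3/2}}\,\mathrm E\mathbf 1_{\mathcal G_i}\Big\{\frac{\psi'''(y)}6-\frac{\psi''(y)\langle h\rangle}2\Big\}+O(n^{-1-c})w_i+\omega. \tag{B.11}$$

In particular, $|w_{i-1}-w_i|\le Cn^{-1+3c}w_i+\omega$. Downward induction gives $w_i\ge\beta\exp(-Cn^{3c})\ge e^{-3u}$. Lemma 4(ii), Lemma 3(i) and (B.10) therefore yield

$$\mathrm E\mathbf 1_{\mathcal G_i}\psi^{(k)}(y)=\{\theta^k+O(A/B)\}w_i,\qquad k=1,2,3.$$

On $\mathcal G_i$, Lemma 4(i) and $|h|\le1$ give $|\langle h\rangle-\theta|\le C\min\{1,A/(B\theta)\}$. As $|\psi''|\le\psi'$, the expectation in (B.11) equals $\{-\theta^3/3+O(A/B)\}w_i$. Since $A^4/(B\sqrt n)=n^{-c}$,

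$$w_{i-1}=w_i\Big\{1-\frac{\kappa_vx^3}{3n^{3/2}}+O(n^{-1-c})\Big\}.$$

Multiplying these relations and applying Lemma 3(ii), we get

$$\Pr\{\mathcal N,\ Q(\mathbf 1)\ge q\}\sim w_0\sim\beta e^{G(v,\beta)}.$$

Fix a small $\tau>0$, and write $q^\pm$ for $q$ at $\beta=(1\pm\tau)\alpha$. By Lemma 4(i), on $\mathcal G$,

$$\{Q(\mathbf 1)\ge q^-\}\subset\{\hat p_v\le\alpha\}\subset\{Q(\mathbf 1)\ge q^+\}.$$

Changing the level by a bounded factor changes $G$ by $o(1)$. Letting $\tau\to0$ gives

$$\Pr(\mathcal N,\ \hat p_v\le\alpha)=\{1+o(1)\}\alpha e^{G(v,\alpha)}. \tag{B.12}$$

It remains to remove $\mathcal N$. Let $\varrho_m$ be the supremum of $\Pr(\hat p_v\le\alpha)/(\alpha e^{G(v,\alpha)})$ over all $v$ and all $\alpha\ge e^{-u}$. Trivially $\varrho_m\le e^{2u}$, and the ratio is at most 3 for $\alpha>1/2$.

Each violation of $\mathcal N$ involves one or two observations. Condition on them and apply (B.1). This multiplies the level by at most 4 and moves $v$ by at most $2U$ in $|\cdot|_2$. Since $v\mapsto\kappa_v$ is $C$-Lipschitz in this seminorm, $G$ changes by $o(1)$. A union bound gives

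$$\Pr(\mathcal N^c,\ \hat p_v\le\alpha)\le Cn^{-1/5}\max(\varrho_{m-1},\varrho_{m-2})\,\alpha e^{G(v,\alpha)}. \tag{B.13}$$

Thus $\varrho_m\le3+Cn^{-1/5}\max(\varrho_{m-1},\varrho_{m-2})$ for $m\ge n-2\sqrt n$. Iterating $\lfloor\sqrt n/3\rfloor$ times gives $\varrho_m\le4$ for $m\ge n-\sqrt n-2$. Now (B.12) and (B.13) prove the proposition. $\square$

*Proof of Theorem 2.* Let $k$ be the number of heavy vectors among $Y_i=X_i/\sqrt n$, and let $v$ be their sum. Given their indices and values, the other vectors are independent and light.

The event $k=0$ has probability $1-o(1)$. By Proposition 1 with $v=0$, it contributes $1+o(1)$ to $\mathcal R$. This proves (i).

For the upper bound in (ii), Lemma 1(ii) gives $\Pr(k>\sqrt n)\le e^{-\sqrt n}=o(\alpha)$. For $1\le k\le\sqrt n$, (B.1) and $\varrho_{n-k}\le4$ bound the conditional rejection probability by $4\cdot2^k\alpha\exp(\Lambda|v|_2^3/\sigma^3)$. With $s=|v|_2^2$, we claim that

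$$\exp\Big\{\Lambda\Big(\frac s{s+1/2}\Big)^{3/2}\Big\}\le C+\frac{Cs^2e^\Lambda}{(1+\Lambda)^2}. \tag{B.14}$$

If $\Lambda\le1$ or $s\le\Lambda^{-2/3}$, the left side is bounded. If $\Lambda>1$ and $s\ge1$, it is at most $e^\Lambda e^{-\Lambda/(3s)}\le Cs^2e^\Lambda/\Lambda^2$. In the remaining case it is at most $e^{2\Lambda/3}\le s^2\Lambda^{4/3}e^{2\Lambda/3}$. This proves (B.14).

The variable $k$ is binomial with mean $o(1)$, so $\mathrm E(2^k;k\ge1)=o(1)$. Also $|v|_2^4\le k^3\sum_{\text{heavy}}|Y_j|_2^4$. By independence and Lemma 1(ii),

$$\mathrm E\,2^k|v|_2^4\le Cn\,\mathrm E(|Y|_2^4;\,Y\text{ heavy})\le\frac C{nD}.$$

The upper bound follows.

For the lower bound we may assume $\Lambda\ge1$, since otherwise (i) suffices. If $k=1$, then $\hat p$ equals $\hat p_v$ computed from the other vectors, because $T$ is even. Proposition 1 gives

$$\mathcal R(P,\alpha)\ge\{1-o(1)\}\big\{1+n\,\mathrm E(e^{G(Y,\alpha)};\,Y\text{ heavy})\big\}.$$

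Take $\Gamma=\Gamma_0$ and independent $z_j$ satisfying (1), with $\mathrm Ez_j^3\ge\gamma(1-C/\Lambda)$. Then $\Gamma^TY$ has coordinates $\lambda_jz_j/\sqrt n$. For $\lambda_j>0$, let

$$\mathcal E_j=\Big\{\lambda_jz_j\le-\sqrt{n\Lambda},\ \ \sum_{l\ne j}\lambda_l^2z_l^2\le2\Big\}.$$

These events are disjoint, and each makes $Y$ heavy. The second requirement is independent of the first and has probability at least $1/2$. On $\mathcal E_j$,

$$-\kappa_Y\ge\gamma(1-C/\Lambda)(1+1/\Lambda)^{-3/2}-C(n\Lambda)^{-3/2}\ge\gamma(1-C/\Lambda),$$

so $G(Y,\alpha)\ge\Lambda-C$. Therefore

$$\mathcal R(P,\alpha)\ge1-o(1)+\frac{ne^\Lambda}C\sum_{j:\lambda_j>0}\Pr\big(z_j\le-\sqrt{n\Lambda}/\lambda_j\big). \tag{B.15}$$

Give $z_j$ the law $F_{t_j}$ with $t_j=2\sqrt{n\Lambda}/\lambda_j$. If $\lambda_j=0$, take $t_j=2\sqrt{n\Lambda}$. The sum in (B.15) is then at least

$$\frac{\sum_j\lambda_j^4}{Cn^2\Lambda^2}=\frac1{Cn^2\Lambda^2D}.$$

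This proves the lower bound. $\square$

## Appendix C. Proof of Theorem 3

Here constants may also depend on the fixed law in (i) and on the moment bounds in (ii).

(i) The sum in (B.15) is at least $(n\Lambda)^{-\nu/2}\sum_j\lambda_j^\nu/C$. Jensen's inequality with weights $\lambda_j^2$ gives $\sum_j\lambda_j^\nu\ge D^{1-\nu/2}$, which proves the claim.

(ii) Fix an integer $r\ge2$. Minkowski's and Rosenthal's inequalities give

$$(\mathrm E|X|_2^{2r})^{1/r}\le C_r\sum_j|\Gamma_j|_2^2=C_r.$$

Distinguishing whether $s\le1/(1+\Lambda)$ shows that the left side of (B.14) is at most $C+e^\Lambda(1+\Lambda)^rs^r$. The proof of the upper bound in Theorem 2 then gives

$$\mathcal R(P,\alpha)\le1+o(1)+C_re^\Lambda(1+\Lambda)^rn^{1-r}.$$

Since $\Lambda=O(\log n)$, the last term tends to zero for $r$ large enough. Theorem 2(i) completes the proof. $\square$
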